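# Euler limits and scattering in the zero temperature Hopfield model with finitely many patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the asynchronous zero temperature dynamics of the Hopfield model with a fixed number of patterns, all site classes having positive density. Malyshev and Spieksma proved that the Euler (fluid) limit exists along paths that cross the singular hyperplanes one at a time, and asked what happens otherwise. We show that from every initial point all limit paths are broken lines with boundedly many pieces. When the class sizes and initial overlaps have expansions to order $\sqrt N$, we prove that the limit exists and give its law, for every initial point and almost every $\sqrt N$-correction of the overlaps. For interior initial points we also describe the law asymptotically along every sequence of initial states whose fields converge in $[-\infty,\infty]$. The turning times of the limit can have continuous distributions.

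## 1 Introduction

At zero temperature the drift of the Hopfield model with a fixed number $p$ of patterns is discontinuous on finitely many hyperplanes. The cones between them were introduced by Procesi and Tirozzi [13]. Malyshev and Spieksma [10, Theorem 2.9] proved that the Euler limit exists and is deterministic along paths that cross these hyperplanes one at a time. Elsewhere they expected scattering in the sense of [9], and they left the determination of the limit as their Problem 1.

General results on discontinuous drifts do not answer this question. Gast and Gaujal [6] show that limit paths solve a differential inclusion. Here the inclusion has too many solutions: it allows a path to rest at a maximum of the energy for any length of time. For diffusions with small noise, the limit has been identified in dimension one by Bafico and Baldi [1], for one hyperplane of discontinuity by Pilipenko and Proske [12], and for certain order-based drifts by Jourdain and Reygner [7]. Delarue and Maurelli [4] treat gradient drifts with an isolated singularity. We know of no earlier determination of the limit law at intersections of the singular hyperplanes of the Hopfield model.

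We keep the standing assumptions of [10]: $p$ is fixed, and each class of sites has a positive limiting density. Our first result gives the form of all limit paths, for every initial point and every approximating sequence (Theorem 2.1).

The main result, Theorem 2.4, proves existence of the Euler limit and gives its law, with no condition on the singular regions that the path meets. It requires expansions of the class sizes and initial overlaps to order $\sqrt N$. It holds at every initial point for almost every correction term of the overlaps. At interior points it also holds when the fields that vanish in the limit are constant along the sequence.

At interior points, Theorem 2.6 dispenses with rates of convergence and exceptional sets. It approximates the law by an explicit Brownian construction, assuming only that the initial fields converge in $[-\infty,\infty]$. At boundary points, for sequences outside Theorem 2.4, we obtain the form of the paths but not their law.

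It turns out that the limit can run inside a singular hyperplane for a continuously distributed time, so it need not belong to the bundles of paths defined in [10]. (Uncountable branching of fluid limits is known for a queueing system [8].) We also settle Conjecture 1 and Problem 3 of [10].

Several ideas are borrowed. Monotonicity of the speed along gradient flows of convex functions is classical [3], and our convexity inequality is a discrete version of the Itô–Tanaka argument in [12], [14]. Multi-step drift criteria are as in [5]. Carrying a rescaled fluctuation from one singularity to the next goes back to Bakhtin's work on heteroclinic networks [2]. Apart from textbook results, the proofs use only the coupling of Mason and van Zwet [11].

## 2 Definitions and Main Results

### 2.1 Random walk representation and scaling

Site $i\in\{1,\dots,N\}$ carries a spin $\sigma_i=\pm1$ and the vector $\xi_i\in\{-1,1\}^p$ of its pattern values. At each step a uniformly chosen site $i$ receives the sign of $\sum_{j\ne i}(\xi_i,\xi_j)\sigma_j$. If the sum is zero, a fair coin is used.

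Choose vectors $\alpha_1,\dots,\alpha_n$, $n=2^{p-1}$, one from each pair $\pm\alpha$ in $\{-1,1\}^p$. They span $\mathbb R^p$ and no two are parallel. Replacing $(\xi_i,\sigma_i)$ by $(-\xi_i,-\sigma_i)$ does not affect the dynamics, so we may suppose that every $\xi_i$ is one of the $\alpha_a$. Class $a$ consists of the $N_a$ sites with $\xi_i=\alpha_a$.

**Assumption.** The number $p$ is fixed and $N_a/N\to s_a>0$ for all $a$. Throughout, $N$ may run through any subsequence of the integers.

Let $M_a$ be the sum of the spins in class $a$. For $y\in\mathbb R^n$ define the overlap and the fields
$$m(y)=\sum_a y_a\alpha_a,\qquad h_a(y)=(\alpha_a,m(y)).$$
Let $\chi(u)=1,\frac12,0$ for $u>0$, $u=0$, $u<0$ respectively. The state $M[k]$ after $k$ steps is a Markov chain with jump probabilities
$$P\{M\to M\pm2e_a\}=\frac{N_a\mp M_a}{2N}\,\chi\big(p\pm h_a(M)\big).\tag{1}$$
One step changes each field by at most $2p$.

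We write $M^N$ for the initial state, and put $y^N(t)=M[\lfloor Nt\rfloor]/N$ and $Q=\prod_a[-s_a,s_a]$. For random paths $X,Y$ let
$$\Delta_T(X,Y)=\sup_f|\mathbb Ef(X)-\mathbb Ef(Y)|,$$
where $f$ is measurable, bounded by 1, and 1-Lipschitz for the supremum norm on $[0,T]$. A random path $\Gamma$ is the *Euler limit* if $\Delta_T(y^N,\Gamma)\to0$ for all $T$.

### 2.2 Regions and walls

For $\varepsilon\in\{-1,1\}^n$ put
$$\varepsilon s=(\varepsilon_as_a)_a,\qquad v_\varepsilon=m(\varepsilon s),\qquad K_\varepsilon=\{u\in\mathbb R^p:\ \varepsilon_a(\alpha_a,u)>0\text{ for all }a\}.$$
We call $\varepsilon$ a *region* if $K_\varepsilon\neq\emptyset$. In the language of [10], $\varepsilon s$ is then its quasi-attractor, with energy $-|v_\varepsilon|^2/2$. It is a *fixed point* if $v_\varepsilon\in K_\varepsilon$ and a *trap* if $v_\varepsilon\in\partial K_\varepsilon$. We say that $\eta$ is *slower* than $\varepsilon$ if $|v_\eta|<|v_\varepsilon|$.

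A state $M$ is *$\varepsilon$-deep* if $\varepsilon_ah_a(M)>p$ for all $a$, and *shallow* if $|h_a(M)|\le p$ for some $a$. In an $\varepsilon$-deep state an updated site of class $a$ receives the spin $\varepsilon_a$. Hence the mean increment of $M_a$ is
$$(\varepsilon_aN_a-M_a)/N.\tag{2}$$

The singular hyperplane $\{h_a=0\}$ will be called *wall $a$*. Put $d_a(\varepsilon)=\varepsilon_a(\alpha_a,v_\varepsilon)$. Wall $a$ is *receding*, *neutral* or *approaching* for $\varepsilon$ according as $d_a(\varepsilon)$ is positive, zero or negative. If $\varepsilon^a$ denotes $\varepsilon$ with the $a$th sign reversed, then
$$d_a(\varepsilon^a)=2ps_a-d_a(\varepsilon),\qquad |v_{\varepsilon^a}|^2-|v_\varepsilon|^2=4s_a\big(ps_a-d_a(\varepsilon)\big).\tag{3}$$
So crossing a non-receding wall makes it receding and strictly increases $|v_\varepsilon|$.

An *itinerary* is a function $\varepsilon(t)$, $t\ge0$, that is constant on each of finitely many intervals. Its *broken line* from $x$ is the solution of
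$$\Gamma'(t)=\varepsilon(t)s-\Gamma(t),\qquad \Gamma(0)=x.$$
During a time $\log(1+\lambda)$ spent with signs $\varepsilon$, it moves from $y$ to $(y+\lambda\,\varepsilon s)/(1+\lambda)$.

### 2.3 Limiting Dynamics

#### 2.3.1 Form of the paths

**Definition 2.1** A broken line is *admissible* if each $\varepsilon(t)$ is a region, $m(\Gamma(t))\in\overline{K_{\varepsilon(t)}}$ for all $t$, and $|v_{\varepsilon(t)}|$ strictly increases at each change of region.

**Theorem 2.1** *Let $M^N/N\to x\in Q$. The laws of $y^N$ are relatively compact, and every limit point is carried by the admissible broken lines from $x$.*

**Corollary 2.2**

i) *If there is only one admissible broken line from $x$, it is the Euler limit for every sequence with $M^N/N\to x$. This is so if $x$ lies on no wall and its trajectory meets the walls one at a time.*

ii) *The constant path $x$ is the Euler limit for some sequence with $M^N/N\to x$ if and only if $x$ is a fixed point or a trap.*

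The last case of i) is the situation of [10, Theorem 2.9]. Conjecture 1 of [10] asserts ii) with fixed points alone. It is therefore true precisely when the network has no traps.

**Remark 2.1** In [10] the sites with $\xi_i=\alpha_a$ and with $\xi_i=-\alpha_a$ are counted separately. Formula (2) holds for each half of a class, so the proof of Theorem 2.1 shows that both halves follow the itinerary of the limit of $y^N$. That limit determines its itinerary. Hence our limit theorems carry over to the $2^p$ coordinates of [10].

#### 2.3.2 Scattering on the lattice scale

Suppose that $M^N/N\to x$ and $h_a(M^N)\to H_a\in[-\infty,\infty]$ for all $a$. Let $I=\{a:|H_a|<\infty\}$, so that $h_a(x)=0$ for $a\in I$.

The *frozen walk* $S[k]$ starts from $0\in\mathbb Z^n$ and has fields $H_a[k]=H_a+h_a(S[k])$. It jumps by $\pm2e_a$ with probability
$$\tfrac12(s_a\mp x_a)\,\chi(p\pm H_a[k])$$
and otherwise stays put. By (1), on any fixed number of steps $M[k]-M^N$ converges in total variation to $S[k]$.

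**Lemma 2.3** *Let $x$ be interior to $Q$. Almost surely there is a sign vector $\varepsilon^\infty$ such that $\varepsilon^\infty_aH_a[k]\to+\infty$ for all $a$. Every wall $a\in I$ is receding for $\varepsilon^\infty$.*

If $I$ is empty, $\varepsilon^\infty$ is just the vector of signs of the $H_a$.

#### 2.3.3 Existence and law of the limit

In this subsection we assume that, for some $w\in\mathbb R^n$,
$$N_a=Ns_a+\sqrt N\,w_a+o(\sqrt N).\tag{4}$$

**Definition 2.2** The *scattering chain* has states $(\varepsilon,y,z)$, where $y\in Q$, $\varepsilon_ah_a(y)\ge0$ for all $a$, and $z\in\mathbb R^p$. To make a step, write $v=v_\varepsilon$ and $d_a=d_a(\varepsilon)$, take fresh independent standard Brownian motions $B_a$, and put
$$Z(\lambda)=z+\sum_a\Big(\varepsilon_aw_a\lambda+\sqrt{2(s_a-\varepsilon_ay_a)}\,B_a(\lambda)\Big)\alpha_a,$$
$$\lambda_a=\begin{cases}\varepsilon_ah_a(y)/|d_a|,& d_a<0,\\ \inf\{\lambda\ge0:(\alpha_a,Z(\lambda))=0\},& d_a=0,\ h_a(y)=0,\\ \infty,&\text{otherwise.}\end{cases}$$
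Let $\lambda_*=\min_a\lambda_a$. If $\lambda_*=\infty$, the state is kept for ever.

Otherwise put $\kappa_a=\varepsilon_a(\alpha_a,Z(\lambda_*))/|d_a|$ for approaching walls and $\kappa_a=0$ for neutral ones. Among the walls with $\lambda_a=\lambda_*$ select the one with least $\kappa_a$, breaking ties by index. After the holding time $\log(1+\lambda_*)$, which may be zero, the chain moves to
$$(\varepsilon^a,y',z')=\Big(\varepsilon^a,\ \frac{y+\lambda_*\,\varepsilon s}{1+\lambda_*},\ \frac{Z(\lambda_*)+\kappa_av}{1+\lambda_*}\Big).$$

By (3) the chain makes fewer than $2^n$ steps, so its signs form an itinerary. Let $\Gamma_{\varepsilon,y,z}$ be the corresponding random broken line from $y$.

**Theorem 2.4** *Assume (4), $M^N/N\to x\in Q$, and*
$$m(M^N)=Nm(x)+\sqrt N\,z+o(\sqrt N).$$

i) *For every $x\in Q$ and every $w$ there is a Lebesgue null set of $z\in\mathbb R^p$ outside which the Euler limit exists and equals $\Gamma_{\varepsilon,x,z}$. Here $\varepsilon_a$ is the sign of $h_a(x)$, or of $(\alpha_a,z)$ when $h_a(x)=0$.*

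ii) *Let $x$ be interior, and let $h_a(M^N)$ be eventually constant for each $a$ with $h_a(x)=0$. Then, with no exception on $z$, the Euler limit exists and equals $\Gamma_{\varepsilon^\infty,x,z}$, where $\varepsilon^\infty$ is independent of the Brownian motions.*

If $x$ lies on no wall, the condition on the fields in ii) is empty.

**Corollary 2.5** *Let the patterns be deterministic and satisfy (4), or let the $\xi_i$ be i.i.d., with class $a$ having probability $s_a$. Given the patterns, let the initial spins be independent, with mean $\mu_a\in(-1,1)$ in class $a$. Then the Euler limit exists under the joint law. It is the mixture of the laws in Theorem 2.4 i) with*
$$x_a=\mu_as_a,\qquad z=\sum_a\Big(\mu_aw_a+\sqrt{s_a(1-\mu_a^2)}\,\mathcal N_a\Big)\alpha_a .$$
*The $\mathcal N_a$ are independent standard normal variables. For i.i.d. patterns, $w$ is an independent centred Gaussian vector with covariances $s_a\delta_{ab}-s_as_b$.*

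**Remark 2.2** Problem 3 of [10] asks whether initial states with equal overlaps scatter in the same way. Under the hypotheses of Theorem 2.4 they do, provided that they also have the same limit $x$. Without this proviso the answer is negative, by Example 3 below.

#### 2.3.4 Arbitrary initial sequences

Initial fields of an order between $1$ and $\sqrt N$, or a failure of (4), can bring further scales into play. At interior points one construction covers them all. We no longer assume (4).

**Definition 2.3** The *Brownian chain of size $N$* has states $(\varepsilon,Y)$ with $Y\in\mathbb R^n$. To make a step, take fresh independent standard Brownian motions and put
$$V_a(\lambda)=Y_a+\lambda\varepsilon_aN_a+\sqrt{2(N_a-\varepsilon_aY_a)^+}\,B_a(\lambda).\tag{5}$$
Let $\lambda_*$ be the first $\lambda\geq 0$ at which $\varepsilon_ah_a(V(\lambda))\le0$ for some non-receding wall $a$, with ties broken by index. After the holding time $\log(1+\lambda_*)\le\infty$ the chain moves to $(\varepsilon^a,V(\lambda_*)/(1+\lambda_*))$.

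Again there are fewer than $2^n$ steps. Let $\Gamma^N_{\varepsilon,Y}$ be the broken line from $Y/N$ with this itinerary.

**Theorem 2.6** *Let $M^N/N$ converge to an interior point of $Q$, and let each $h_a(M^N)$ converge in $[-\infty,\infty]$. Then, with $\varepsilon^\infty$ independent of the Brownian motions,*
$$\Delta_T\big(y^N,\ \Gamma^N_{\varepsilon^\infty,M^N}\big)\to0\quad\text{for all }T.$$

Every sequence has a subsequence along which the fields converge. So at interior points the lattice affects the limit law only through the first region $\varepsilon^\infty$.

**Problem** Determine the law at boundary points of $Q$ for the sequences not covered by Theorem 2.4 i). The noise can degenerate there, and we do not treat this case.

## 3 Examples

For $p=3$ we take $\alpha_1=(1,1,1)$, $\alpha_2=(1,-1,-1)$, $\alpha_3=(-1,1,-1)$, $\alpha_4=(-1,-1,1)$. Then $h_a(y)=4y_a-\sum_by_b$.

**Example 1** Let $p=3$, $s=(1,1,5,1)/8$ and $x=(0,0,0,-1/16)$. Take $N_a=Ns_a$ and $M^N=Nx$, with $N$ a multiple of 32. The point $x$ is interior and lies on no wall, and Theorem 2.4 ii) applies with $w=0$, $z=0$.

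The first region is $(+,+,+,-)$, with $d=(-1,-1,7,5)/4$. Walls 1 and 2 are reached together, at $\lambda_*=1/4$, and $(\alpha_1-\alpha_2,Z(1/4))$ is centred normal with variance 2. Each wall is therefore selected with probability $1/2$. Suppose that it is wall 2. Then
$$y'=(1,1,5,-3)/40,\qquad(\alpha_1,z')=\tfrac45\sqrt2\,|\mathcal N_1|.$$

In the new region $(+,-,+,-)$ we have $d=(0,1,2,1)$. The process $(\alpha_1,Z)$ has variance $16/5$ per unit of $\lambda$, so its first zero is distributed as $\frac25\mathcal N_1^2/\mathcal N_2^2$. After that the region is $(-,-,+,-)$, for which all walls recede.

Thus at time $\log(5/4)$ the limit path chooses one of two walls by a fair coin. It runs inside that wall until the time
$$\log\big(\tfrac54+\tfrac12\mathcal C^2\big),\qquad \mathcal C\text{ standard Cauchy},$$
and then turns towards the fixed point $(-1,-1,5,-1)/8$.

**Example 2** Neutral walls also occur for unbiased patterns. Let $p=4$, $N_a=N/8$, and take uniformly random initial spins. Then $x=0$ and $z$ is standard normal.

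With positive probability $z$ lies in the cone containing $(2,1,1,1)$. For this region $v=(3,1,1,1)/4$, which is the overlap of a trap. The wall with normal $\alpha=(1,-1,-1,-1)$ is neutral and all others recede. The overlap heads for the trap until time $\log\big(1+(\alpha,z)^2/(8\mathcal N^2)\big)$, where $\mathcal N$ is an independent standard normal variable. Then it turns towards the pattern $(1,0,0,0)$.

**Example 3** Let $p=3$ and $N_a=N/4$, and start with all spins $+1$, so that the overlap is 0. If class $a$ has $k_a$ negative spins and $k=\sum_ak_a$, then $h_a=2k-8k_a$.

The quantity $|m(M)|^2$ never decreases. It equals $0$ for $k=0$ and $12$ for $k=1$, and it is at least $16$ for $k=2$. So once $k=2$ we have $k\ge2$ for ever, and by (1) a class with $k_a=0$ never changes. Hence at least two fields are non-negative at all times.

With probability tending to $1/4$ the first two flips occur in the same class, and then three limiting fields are strictly positive for $t>0$. By symmetry, starting with all spins $-1$ makes three limiting fields strictly negative with probability at least $1/4$. The two initial states have the same overlap, but their limiting overlap processes have different laws.

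## 4 Proofs

The letters $c,C$ denote positive constants that do not depend on $N$. "With high probability" (w.h.p.) means with probability tending to 1.

### 4.1 Proofs for N finite

**Lemma 4.1** *For all large $N$, every initial state and every $k\ge1$,*
$$\mathbb E\,\#\{0\le j\le k: M[j]\text{ is shallow}\}\le C\big(\log(2k+1)+k/N\big).$$
*For the frozen walk, from any state it can reach, the same holds without the term $k/N$.*

*Proof.* Let $\pi(M)=\sum_{M'}P\{M'\to M\}$ be the column sum of the transition matrix, and put $n_a^\pm=(N_a\pm M_a)/2$. By (1), the probability of leaving $M$ along coordinate $a$ is
$$N^{-1}\big[n_a^-\chi(p+h_a)+n_a^+\chi(p-h_a)\big].$$
The probabilities of entering $M$ from $M\pm2e_a$ add up to at most
$$N^{-1}\big[(n_a^-+1)\chi(h_a-p)+(n_a^++1)\chi(-h_a-p)\big].$$
Both differences $\chi(p\pm h_a)-\chi(-p\pm h_a)$ are at least $\frac12 1_{\{|h_a|\le p\}}$. Therefore
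$$1-\pi(M)\ge\sum_a\frac{N_a}{2N}1_{\{|h_a(M)|\le p\}}-\frac nN.\tag{6}$$

Let $P_j$ be the law of $M[j]$ and $\mathcal H_j$ its entropy. Since $\log u\ge1-1/u$,
$$\mathcal H_{j+1}-\mathcal H_j=\mathbb E\log\frac{P_j(M[j])}{P_{j+1}(M[j+1])}\ge1-\mathbb E\frac{P_{j+1}(M[j+1])}{P_j(M[j])}\ge1-\mathbb E\,\pi(M[j+1]).$$
Sum over $j$, and use (6), $\mathcal H_0=0$ and $\mathcal H_k\le n\log(2k+1)$. This proves the first assertion. The second follows by letting $N\to\infty$ with $k$ fixed. ∎

For Theorems 2.4 and 2.6 we let each site be updated at the times of its own rate one Poisson process, and write $M(t)$ for the state at time $t$. The sequence of steps has the same law as before, and $Nt+o(N)$ steps occur by time $t$, locally uniformly in probability. So we may replace $y^N(t)$ by $M(t)/N$.

Given $\varepsilon$, the *free process* $M^\circ(t)$ has the same initial spins and clocks, but an updated site of class $a$ always receives $\varepsilon_a$. It coincides with $M(t)$ up to the first time at which the state is not $\varepsilon$-deep. We always write $\lambda=e^t-1$.

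**Lemma 4.2** *Fix $\varepsilon$ and $T$. The free process from $M^N$ can be coupled with the process (5) with $Y=M^N$ so that*
$$\sup_{t\le T}\frac{|e^tM^\circ(t)-V(\lambda)|}{\log(2+N\lambda)}\tag{7}$$
*is tight. If wall $a$ is receding and $\varepsilon_ah_a(M^N)\to\infty$, then w.h.p.*
$$e^t\varepsilon_ah_a(M^\circ(t))\ge\tfrac12\big(\varepsilon_ah_a(M^N)+d_aN\lambda\big)\quad\text{for all }t\le T.\tag{8}$$

*Proof.* We use [11, Theorem 1]. The empirical distribution function $U_\nu$ of $\nu$ independent uniform variables can be coupled with a Brownian bridge $\beta$ so that, for $1\le j\le\nu$ and $r>0$,
$$P\Big\{\sup_{0\le q\le j/\nu}\big|\nu(U_\nu(q)-q)-\sqrt\nu\,\beta(q)\big|>C\log j+r\Big\}\le Ce^{-cr},$$
with universal constants. A union bound over dyadic $j$ and $j=\nu$ shows that the supremum over $q$ of this error divided by $\log(2+\nu q)$ is tight, uniformly in $\nu$.

Class $a$ initially has $\nu=(N_a-\varepsilon_aM_a^N)/2$ spins equal to $-\varepsilon_a$; the case $\nu=0$ is trivial. With $q=1-e^{-t}=\lambda/(1+\lambda)$, their first update times give $M_a^\circ(t)=M_a^N+2\varepsilon_a\nu U_\nu(q)$. Hence
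$$e^tM_a^\circ(t)=M_a^N+\lambda\varepsilon_aN_a+2\varepsilon_a(1+\lambda)\,\nu\big(U_\nu(q)-q\big).$$
The process $\varepsilon_a(1+\lambda)\beta(\lambda/(1+\lambda))$ is a standard Brownian motion, the classes are independent, and $\nu q\le N\lambda$. This proves (7).

In the time $u=N\lambda$, the process $\varepsilon_ah_a(V)$ is a Brownian motion with bounded variance. Its drift tends to $d_a>0$ and its initial value tends to infinity. So w.h.p. it stays above $\frac34(\varepsilon_ah_a(M^N)+d_au)$ for all $u$, and (8) follows from (7). ∎

### 4.2 Proofs for the thermodynamic limit

#### Form of the paths

We use the convex function
$$F(u)=\sum_as_a|(\alpha_a,u)|=\max_\varepsilon(v_\varepsilon,u).$$
For $u\in K_\varepsilon$ the maximum is attained only at $\varepsilon$. So $v_\varepsilon\ne v_\eta$ whenever $\varepsilon$ is a region and $\eta\ne\varepsilon$. If moreover $|v_\varepsilon|\ge|v_\eta|$, then
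$$(v_\varepsilon-v_\eta,v_\varepsilon)=\tfrac12\big(|v_\varepsilon|^2-|v_\eta|^2+|v_\varepsilon-v_\eta|^2\big)\ge c>0.\tag{9}$$

*Proof of Theorem 2.1.* For each region $\varepsilon$ let $T^N_\varepsilon(t)$ be $1/N$ times the number of steps before $Nt$ made from $\varepsilon$-deep states. After linear interpolation, $y^N$ and the $T^N_\varepsilon$ are uniformly Lipschitz, hence tight. Take a joint limit $(y,T_\varepsilon)$, and put $\theta_\varepsilon=T_\varepsilon'$ and $u(t)=m(y(t))$. Statements about derivatives below hold for almost every $t$.

By Lemma 4.1, $\sum_\varepsilon\theta_\varepsilon=1$. The martingale part of $y^N$ is of order $N^{-1/2}$, so (2) gives
$$y'=\sum_\varepsilon\theta_\varepsilon\,\varepsilon s-y,\qquad u'=\bar v-u,\qquad\text{where }\bar v=\sum_\varepsilon\theta_\varepsilon v_\varepsilon .$$
In a step from an $\varepsilon$-deep state, the increment of $F(m(M))$ is at least that of $(v_\varepsilon,m(M))$. Summing these inequalities and passing to the limit in the same way, we get
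$$F(u)'\ge\sum_\varepsilon\theta_\varepsilon(v_\varepsilon,v_\varepsilon-u).\tag{10}$$

The Lipschitz function $D_\varepsilon(t)=F(u(t))-(v_\varepsilon,u(t))$ is non-negative. Almost everywhere on $\{\theta_\varepsilon>0\}$ we have $u\in\overline{K_\varepsilon}$, so $D_\varepsilon=0$ and hence $D'_\varepsilon=0$. Averaging over $\varepsilon$ gives $F(u)'=(\bar v,\bar v-u)$. Comparison with (10) yields
$$\sum_\varepsilon\theta_\varepsilon|v_\varepsilon-\bar v|^2\le0.$$
Thus $\theta(t)$ is concentrated on a single region $\varepsilon(t)$.

Consequently, for every region $\eta$,
$$(e^tD_\eta)'=e^t\,(v_{\varepsilon(t)}-v_\eta,\ v_{\varepsilon(t)}).$$
Let $\eta$ be a slowest region among those used on a set of positive measure. By (9), $e^tD_\eta$ is non-decreasing, with positive derivative where $\varepsilon(t)\ne\eta$. It is also non-negative, and it vanishes where $\varepsilon(t)=\eta$. So, up to a null set, $\eta$ is used exactly on an initial interval. An equally slow region would also have to occupy an initial interval, so all other regions used are strictly faster. Repeating the argument from the end of the interval proves admissibility. ∎

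*Proof of Corollary 2.2.* The first assertion of i) is immediate. While its overlap is in $K_\varepsilon$, an admissible line must use $\varepsilon$. If it then meets a single wall $a$, that wall is approaching, and the only possible next region is $\varepsilon^a$. By (3) the overlap enters $K_{\varepsilon^a}$ at once. This proves i).

A constant admissible line has $x=\varepsilon s$ with $\varepsilon$ a region and $v_\varepsilon\in\overline{K_\varepsilon}$. So $x$ is a fixed point or a trap. Conversely, let $x$ be such a point. Since $m(Q)$ contains a neighbourhood of 0, there is $y\in Q$ with $m(y)\in K_\varepsilon$. The only admissible line from $(1-\delta)x+\delta y$ moves straight towards $x$, because its overlap stays in $K_\varepsilon$. Apply i), and let $\delta\to0$ slowly enough with $N$. ∎

#### The frozen walk

*Proof of Lemma 2.3.* We consider only sign vectors that agree with the signs of the $H_a$ for $a\notin I$. For these put
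$$D_\varepsilon[k]=\sum_{a\in I}s_a\big(|H_a[k]|-\varepsilon_aH_a[k]\big)\ge0 .$$
These processes have bounded increments, and at each time at least one of them is zero.

Suppose that the walk is in an $\eta$-deep state. Then $\eta$ is a region, because for large $N$ the chain can reach a state with the same signs. For $a\in I$ the mean increment of $H_a$ is $(\alpha_a,v_\eta)$, since $h_a(x)=0$. Using $|H_a|\ge\eta_aH_a$, we see that the mean increment of $D_\varepsilon$ is at least $(v_\eta-v_\varepsilon,v_\eta)$. By (9) this is at least $c$ if $\eta\neq\varepsilon$ and $\eta$ is not slower than $\varepsilon$.

By Lemma 4.1 we can therefore choose $k_0$, and then $R_0$, with the following property. If $D_\eta\ge R_0$ for $\eta=\varepsilon$ and for all slower $\eta$, then the mean increment of $D_\varepsilon$ over the next $k_0$ steps is at least
$$ck_0-C\log(2k_0+1)\ge1 .$$
Here $R_0$ is taken so large that none of these $D_\eta$ can vanish within $k_0$ steps. Azuma's inequality now gives $R_1$ such that, from any state with $D_\varepsilon\ge R_1$, the event
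$$\{D_\varepsilon\to\infty\}\ \cup\ \{D_\eta<R_0\text{ at some time, for some slower }\eta\}\tag{11}$$
has probability at least $1/2$.

If a state is not $\varepsilon$-deep, then $\varepsilon_aH_a\le p$ for some $a\in I$. The jump $-2\varepsilon_ae_a$ then has probability at least $(s_a-|x_a|)/4>0$, and it lowers $\varepsilon_aH_a$ by $2p$. A bounded number of such jumps makes $D_\varepsilon\ge R_1$. Hence (11) has probability at least $c_1>0$ from every state that is not $\varepsilon$-deep.

Let $A_{\varepsilon,j}$ be the event that $D_\varepsilon\not\to\infty$, while $D_\eta[k]\ge R_0$ for all $k\ge j$ and all slower $\eta$. These countably many events cover the sample space: take a slowest $\varepsilon$ with $D_\varepsilon\not\to\infty$. At any time $k\ge j$ at which the walk is not $\varepsilon$-deep, the conditional probability of $A_{\varepsilon,j}$ is at most $1-c_1$. By Lévy's zero-one law, almost surely on $A_{\varepsilon,j}$ the walk is eventually always $\varepsilon$-deep.

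While the walk is $\varepsilon$-deep, each $\varepsilon_aH_a$ with $a\in I$ is an ordinary random walk with mean step $d_a(\varepsilon)$, and its steps are not identically zero. Such a walk can stay above $p$ for ever only if $d_a(\varepsilon)>0$, and then it tends to $+\infty$. ∎

#### One step of the scattering chain

We now assume (4). Let $\mathbb K$ be the countable field generated by $s_1,\dots,s_n$, and let
$$L(y)=\text{real span of }\{\ell\in\mathbb K^p:(\ell,m(y))=0\}.$$
We write $M^N\rightsquigarrow(\varepsilon,y,z)$ if the following hold:

- $M^N/N\to y$;
- $(\ell,m(M^N))/\sqrt N\to(\ell,z)$ for all $\ell\in L(y)$;
- $\varepsilon_ah_a(M^N)\to\infty$ for all $a$;
- $\liminf\varepsilon_ah_a(M^N)/\sqrt N>0$ for all non-receding $a$.

Only the directions in $L(y)$ are recorded, because a random turning time need not converge at the rate $N^{-1/2}$.

A state is *regular* if, almost surely on $\{\lambda_*<\infty\}$, the selected wall $a$ has the following properties.

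- **(R1)** If $a$ is approaching, every other wall $b$ with $\lambda_b=\lambda_*$ is approaching and has $\kappa_b>\kappa_a$.
- **(R2)** If $a$ is neutral, then $\lambda_b>\lambda_*$ for $b\ne a$, and $v\perp L(y')$. Moreover, $(\alpha_a,Z)$ takes the sign opposite to that of $(\alpha_a,z)$ in every right neighbourhood of $\lambda_*$.

Put $W=L(y)\cap v^\perp$. For an approaching wall let $\ell_a=\varepsilon_a\alpha_a/|d_a|\in\mathbb K^p$. Then
$$(\ell_a,v)=-1,\qquad(\ell_a,m(y))=\lambda_a,\qquad(\ell_a,Z(\lambda_*))=\kappa_a .$$
In particular, two distinct approaching walls with $\lambda_a=\lambda_b$ give a non-zero vector $\ell_b-\ell_a\in W$.

Define $\tilde\ell=\ell+(\ell,v)\ell_a$ if the selected wall $a$ is approaching, and $\tilde\ell=\ell$ if it is neutral. Using (R2) in the neutral case, one checks on the generators of $L(y')$ that
$$\tilde\ell\in W,\qquad(\ell,z')=\frac{(\tilde\ell,Z(\lambda_*))}{1+\lambda_*}\qquad\text{for }\ell\in L(y').\tag{12}$$

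**Lemma 4.3** *Let $M^N\rightsquigarrow(\varepsilon,y,z)$, a regular state, and let $P\{\lambda_*=e^T-1\}=0$. Let $\tau_N$ be the first time at which $\varepsilon_bh_b(M(t))\le-N^{1/4}$ for some $b$. Every subsequence has a further subsequence along which there is a coupling such that almost surely:*

i) $\tau_N\wedge T\to\log(1+\lambda_*)\wedge T$;

ii) *$e^tM(t)/N-(y+\lambda\,\varepsilon s)\to0$ uniformly on $[0,\tau_N\wedge T]$;*

iii) *if $\lambda_*<e^T-1$, then $M(\tau_N)\rightsquigarrow(\varepsilon^a,y',z')$.*

*Proof.* Write $g_b=\varepsilon_bh_b(M(t))$. Let $\rho_N$ be the minimum of $\tau_N$ and the first time at which $g_b\le p$ holds for a receding wall, or for two walls at once. Before $\rho_N$, at most one wall has $g_b\le p$, and that wall is non-receding.

*Comparison with the free process.* Fix a non-receding wall $b$. If $g_b<-p$ before $\rho_N$, the state is $\varepsilon^b$-deep and $|g_b|\le N^{1/4}$. By (2) and (3), the mean increment of $g_b$ is then $-d_b(\varepsilon^b)+o(1)\le-ps_b$. So the negative part of $g_b$ has mean increment at least $ps_b$ when $g_b<-p$, at least $-2p$ when $|g_b|\le p$, and at least 0 otherwise. Up to $\rho_N$ it is at most $N^{1/4}+2p$.

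Optional stopping and Lemma 4.1 show that, among the first $2TN$ steps and up to $\rho_N$, the expected number made from states that are not $\varepsilon$-deep is $O(N^{1/4})$. A spin differs from its free value only if its last update was such a step. Hence w.h.p.
$$|M(t)-M^\circ(t)|\le N^{1/3}\quad\text{on }[0,\rho_N\wedge T].$$

Realise the couplings of Lemma 4.2 with the same Brownian motions for all $N$, and use these to define $Z$. Then, uniformly on $[0,\rho_N\wedge T]$ and in probability, the convergence in ii) holds, and
$$e^t(\ell,m(M(t)))=N\lambda(\ell,v)+\sqrt N\big((\ell,Z(\lambda))+o(1)\big),\qquad\ell\in L(y).\tag{13}$$

*Receding walls.* For some $\delta>0$, w.h.p. the non-receding fields stay above $p$ until time $\delta/\sqrt N$, since they start above $c\sqrt N$. By (8), w.h.p. $M=M^\circ$ until that time and $\rho_N>\delta/\sqrt N$. From then until $\rho_N\wedge T$, (8) and the comparison above give $g_b\ge c\sqrt N$ for every receding $b$.

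Pass to a subsequence along which the convergences hold almost surely and the high probability events almost surely hold eventually. The rest of the argument is pathwise, and $c$ may depend on the sample point.

*The exit time.* Let $b$ be non-receding and $\lambda'<\lambda_b$. By ii) or (13), $g_b\ge c\sqrt N$ as long as $\lambda\le\lambda'$ and $t\le\rho_N\wedge T$. So if $\lambda_*>e^T-1$, then eventually $\rho_N>T$ and we are done.

Suppose that $\lambda_*<e^T-1$. The same bound gives $\liminf(e^{\rho_N}-1)\ge\lambda_*$. On the other hand, there are values $\lambda>\lambda_*$ arbitrarily close to $\lambda_*$ at which ii), or (13) and (R2), would give $g_a\le-c\sqrt N$. This cannot occur before $\rho_N$. Thus $e^{\rho_N}-1\to\lambda_*$.

*The exit state.* At time $\rho_N$ every wall with $\lambda_b>\lambda_*$ has $g_b\ge c\sqrt N$. If $b\ne a$ and $\lambda_b=\lambda_*$, both walls are approaching, and (13) with $\ell=\ell_b-\ell_a$ gives
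$$e^{\rho_N}\big(g_b/|d_b|-g_a/|d_a|\big)=\sqrt N\,\big(\kappa_b-\kappa_a+o(1)\big).$$
Since $g_a\ge-N^{1/4}-2p$, (R1) again gives $g_b\ge c\sqrt N$. Therefore $\rho_N=\tau_N$, and $g_a=-N^{1/4}+O(1)$ at this time.

Wall $a$ is receding for $\varepsilon^a$, so the conditions on the fields in iii) hold. Finally, $\ell-\tilde\ell$ is a multiple of $\alpha_a$, so $(\ell-\tilde\ell,m(M(\tau_N)))=O(N^{1/4})$. The remaining condition in iii) follows from (12) and (13). ∎

**Lemma 4.4** *Fix $\varepsilon$ and $y$, and assume one of the following:*

a) *$z$ is random and its orthogonal projection on $W$ has a density on $W$ (a void condition if $W=\{0\}$);*

b) *$y$ is interior, and every wall with $h_a(y)=0$ is receding.*

*Then almost surely all states visited by the scattering chain from $(\varepsilon,y,z)$ are regular.*

*Proof.* Let $W'=L(y')\cap v_{\varepsilon^a}^\perp$. We show that (R1) and (R2) hold almost surely, and that given $(a,\lambda_*)$ the projection of $z'$ on $W'$ has a density. Since $(a,\lambda_*)$ determines $(\varepsilon^a,y')$, the lemma then follows by induction. Note that $\alpha_a\notin W'$ by (3). We also use that absolute continuity survives restriction to an event and averaging.

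*Approaching walls.* Let $\lambda^\circ$ be the least $\lambda_a$ over the approaching walls, if there are any. It is deterministic, and the projection of $Z(\lambda^\circ)$ on $W$ has a density. In case a) this is because $z$ is independent of the $B_a$. In case b) it is because $\lambda^\circ>0$ and the covariance of $Z$ is non-degenerate.

Hence $\kappa_b-\kappa_a=(\ell_b-\ell_a,Z(\lambda^\circ))$ is almost surely non-zero for distinct approaching walls with $\lambda_a=\lambda_b=\lambda_*$. The kernel of $\ell\mapsto\tilde\ell$ is $\mathbb R\alpha_a$, so this map is injective from $W'$ into $W$. By (12), the projection of $z'$ on $W'$ has a density on the event that the approaching wall $a$ is selected.

*Neutral walls.* A neutral wall $a$ with $h_a(y)=0$ occurs only in case a). Then $\alpha_a\in W$, so $(\alpha_a,z)$ has a density. Condition on the Brownian motions. Now $\lambda_a$ is the time at which a fixed continuous function first reaches the level $-(\alpha_a,z)$.

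Distinct levels are reached at distinct times, so $\lambda_a$ has no finite atom. Hence almost surely on $\{\lambda_a<\infty\}$ we have $\lambda_a\ne\lambda^\circ$, and $(\ell,m(y)+\lambda_av)\ne0$ for each of the countably many $\ell\in\mathbb K^p$ with $(\ell,v)\ne0$. This gives $v\perp L(y')$. A function has only countably many local extreme values, so the level is almost surely crossed immediately after $\lambda_a$.

Condition also on $(\alpha_a,z)$. This fixes $\lambda_a$, and hence the space $W'\subset W$ that results if $a$ is selected. The projection of $Z(\lambda_a)$ on any subspace of $W$ not containing $\alpha_a$ still has a conditional density. Taking the subspace $\mathbb R\alpha_b$ excludes $\lambda_b=\lambda_a<\infty$ for another neutral wall $b$. Taking $W'$ gives the required density. All parts of (R1) and (R2) have now been verified. ∎

#### Euler limits

*Proof of Theorem 2.4.* We claim that if $M^N\rightsquigarrow(\varepsilon,y,z)$, and the scattering chain from this state almost surely visits only regular states, then the Euler limit is $\Gamma_{\varepsilon,y,z}$.

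We use downward induction on $|v_\varepsilon|$. It suffices to consider $T$ and subsequences as in Lemma 4.3, which gives convergence up to $\tau_N\wedge T$. On $\{\lambda_*<e^T-1\}$ the induction hypothesis applies almost surely to the sequence $M(\tau_N)$, by iii) and (3). The strong Markov property at $\tau_N$ and dominated convergence prove the claim. For the fastest $\varepsilon$ all walls recede and $\lambda_*=\infty$, so the induction starts.

For i), we have $M^N\rightsquigarrow(\varepsilon,x,z)$ whenever $(\alpha_a,z)\ne0$ for all $a$. Give $z$ a strictly positive density and condition on $\varepsilon$. Lemma 4.4 a) shows that the claim applies for Lebesgue almost every $z$.

For ii), choose $k_N\to\infty$ with $k_N=o(\sqrt N)$, so slowly that the first $k_N$ steps can be coupled with those of one frozen walk with a probability of failure tending to 0. Along subsequences on which these probabilities are summable, Lemma 2.3 gives $M[k_N]\rightsquigarrow(\varepsilon^\infty,x,z)$ almost surely. All walls through $x$ are receding for $\varepsilon^\infty$, so Lemma 4.4 b) and the claim apply. ∎

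*Proof of Corollary 2.5.* By the central limit theorem, the normalised class sizes and overlaps converge jointly in law to the stated $(w,z)$. Given $w$, the vector $z$ has a density. Use Skorokhod's representation, Theorem 2.4 i) and dominated convergence. ∎

#### Arbitrary initial sequences

For a state $M$ and a sign vector $\varepsilon$, let $G$ be the minimum of $N$ and of the numbers $\varepsilon_ah_a(M)$ over the non-receding walls $a$.

**Lemma 4.5** *Fix $\varepsilon$, $T$, $\delta>0$ and a compact subset of the interior of $Q$. There are $\gamma_0>0$ and $R$ such that, if $M/N$ lies in this compact set and*
$$\min_a\varepsilon_ah_a(M)\ge R,\qquad|M-Y|\le G^{\gamma_0},$$
*then the process started at $M$ satisfies $\Delta_T(y^N,\Gamma^N_{\varepsilon,Y})\le\delta$.*

*Proof.* We use downward induction on $|v_\varepsilon|$. Large fields force $N$ to be large. By compactness it is therefore enough to show that $\Delta_T\to0$ along sequences with
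$$M/N\to x\text{ interior},\qquad\min_a\varepsilon_ah_a(M)\to\infty,\qquad|M-Y|\le G^{o(1)}.$$

Fix $\delta>0$. Take a compact interior neighbourhood of the segment traced from $x$ with signs $\varepsilon$ during $[0,T+1]$. Let $\gamma_0,R$ be given by the induction hypothesis for this set and all $\varepsilon^a$ with $a$ non-receding. Fix $0<\gamma<\min(\gamma_0,1)/10$.

We work in the time $u=N\lambda$ and put
$$g_b(u)=\varepsilon_bh_b(V(u/N)),\qquad\phi(u)=(G+u)^\gamma,$$
with $V$ as in (5). The $g_b$ are Brownian motions whose drifts tend to $d_b$. Since $x$ is interior, the covariance matrix of any two of them has a non-degenerate limit. Replacing $M$ by $Y$ in (5) changes $V$ by $O(|M-Y|)$ in probability on bounded $\lambda$-intervals. So Lemma 4.2 gives a coupling with
$$\sup_{t\le T+1}|e^tM^\circ(t)-V(\lambda)|/\phi(u)\to0\quad\text{in probability.}\tag{14}$$

*Step 1: the Brownian exit.* For a non-receding wall $a$, let $u_a$ be the first $u$ with $g_a(u)\le\phi(u)$, and let $u_a^0$ be the first zero of $g_a$. Put $\phi_a=\phi(u_a)$ and $J_a=[u_a,u_a+\phi_a^3]$. We claim that w.h.p., whenever $u_a<\infty$:

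a) $u_a\ge cG$;

b) $V$ varies by at most $C\phi_a^3$ during $J_a$;

c) $g_a$ reaches $-2\phi_a$ during $J_a$;

d) $|g_b(u_a^0)|\ge(u_a^0)^{1/3}$ for all $b\ne a$.

Since $g_a(0)\ge(1-o(1))G$ and $\phi_a\ge G^\gamma\to\infty$, claims a) and b) follow from the boundedness of the drifts and variances.

For c), let $\mu$ be the drift of $g_a$. By the strong Markov property and Brownian scaling, it suffices to show that $\mu^+\phi_a1_{\{u_a<\infty\}}\to0$ in probability. We may suppose that $\mu>0$, and then $\mu\to0$ because $d_a\le0$. The variable
$$\zeta=\mu\sup_u\big(g_a(0)+\mu u/2-g_a(u)\big)$$
is exponential with bounded mean. Evaluating at $u_a$, we get for large $N$
$$\mu\phi_a+\zeta\ \ge\ \mu g_a(0)+\tfrac12\mu^2u_a\ \ge\ \tfrac12\mu^2(G+u_a)=\tfrac12(\mu\phi_a)^2\phi_a^{1/\gamma-2}.$$
As $\phi_a\to\infty$ and $\zeta$ is tight, this forces $\mu\phi_a\to0$.

For d), write $g_b$ as a multiple of $g_a$ plus an independent Brownian motion with drift. Given $g_a$, the variable $g_b(u_a^0)$ is normal with variance at least $cu_a^0$. So d) fails with conditional probability at most $C(u_a^0)^{-1/6}$, which tends to 0 by a).

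*Step 2: the chain reaches the same wall.* Let $a$ minimise $u_a$, the minimum being $\infty$ if all walls recede. By (8) and (14), w.h.p. the free process is $\varepsilon$-deep, and hence equal to the chain, as long as $u\le u_a$ and $t\le T+1$. If $u_a>N(e^T-1)$, both paths follow the same segment on $[0,T]$ up to $o(1)$. This also starts the induction.

Otherwise, a) gives $\phi_a^3\le Cu_a^{3\gamma}=o(u_a^{1/3})$. So $J_a$ lies within the range $t\le T+1$, and $\phi\le2\phi_a$ on $J_a$. For $b\ne a$, claims b)–d) give $|g_b|\ge u_a^{1/3}/2$ throughout $J_a$. The sign of $g_b$ there is positive, by (14) and because the free process is $\varepsilon$-deep at $u_a$.

Thus the Brownian chain leaves through wall $a$ at $u_a^0\in J_a$. Call its new state $(\varepsilon^a,Y')$. By c) and (14), the chain $M(t)$ also ceases to be $\varepsilon$-deep during $J_a$. At that moment $|h_a|\le p$, while $\varepsilon_bh_b\ge cu_a^{1/3}$ for $b\ne a$.

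*Step 3: the chain crosses the wall.* Consider any sequence of states with $M/N$ in our compact set, $|h_a|\le p$, and $\varepsilon_bh_b\to\infty$ for $b\neq a$. The number of steps until $\varepsilon_ah_a\le-R$ is tight. Indeed, every subsequence has a further subsequence that converges to a frozen walk with $I=\{a\}$. As $d_a(\varepsilon)\le0$, Lemma 2.3 shows that $\varepsilon^\infty=\varepsilon^a$ for this walk.

Let $M'$ be the state of the chain when first $\varepsilon_ah_a\le-R$, and let $G'$ be defined from $M'$ and $\varepsilon^a$. Wall $a$ is receding for $\varepsilon^a$, and $u_a\le CN$. Hence w.h.p. in the present case
$$G'\ge cu_a^{1/3},\qquad|M'-Y'|\le C\phi_a^3\le Cu_a^{3\gamma}\le(G')^{\gamma_0}.$$
The bound on $|M'-Y'|$ uses b), (14), and the fact that $|V|=O(N)$ while $1+\lambda$ varies by only $\phi_a^3/N$ during $J_a$. So the induction hypothesis applies to $(\varepsilon^a,M',Y')$.

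The coupling has been used only for the two initial pieces, and each process is continued by its own Markov property. The initial pieces are uniformly $o(1)$ apart, their durations differ by $o(1)$, and the laws of the continuations are within $\delta$ in $\Delta_T$. Since broken lines are Lipschitz, $\limsup\Delta_T\le\delta$. As $\delta$ was arbitrary, the lemma follows. ∎

*Proof of Theorem 2.6.* Fix $T$ and $\delta$. Choose $\gamma_0,R$ from Lemma 4.5 for all $\varepsilon$ and a compact interior neighbourhood of $x=\lim M^N/N$. By Lemma 2.3 there is $k$ such that $\min_a\varepsilon_a^\infty H_a[k]\ge R$ with probability at least $1-\delta$. Couple the first $k$ steps of the chain and of the frozen walk so that they agree w.h.p.

On the intersection of these events, for large $N$, the fields of $M[k]$ have signs $\varepsilon^\infty$ and absolute values at least $R$. The non-receding walls of $\varepsilon^\infty$ lie outside $I$, so $G\to\infty$ and $|M[k]-M^N|\le2k\le G^{\gamma_0}$. Apply the Markov property at step $k$, and Lemma 4.5 with $M=M[k]$ and $Y=M^N$. This gives
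$$\limsup_N\Delta_T\big(y^N,\Gamma^N_{\varepsilon^\infty,M^N}\big)\le C\delta .$$
Letting $\delta\to0$ completes the proof. ∎

## References

[1] R. Bafico and P. Baldi, Small random perturbations of Peano phenomena. *Stochastics* 6 (1982), 279–292.

[2] Yu. Bakhtin, Noisy heteroclinic networks. *Probab. Theory Related Fields* 150 (2011), 1–42.

[3] H. Brézis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.

[4] F. Delarue and M. Maurelli, Zero noise limit for multidimensional SDEs driven by a pointy gradient. arXiv:1909.08702.

[5] G. Fayolle, V. A. Malyshev and M. V. Menshikov, *Topics in the Constructive Theory of Countable Markov Chains*. Cambridge University Press, 1995.

[6] N. Gast and B. Gaujal, Markov chains with discontinuous drifts have differential inclusion limits. *Performance Evaluation* 69 (2012), 623–642.

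[7] B. Jourdain and J. Reygner, The small noise limit of order-based diffusion processes. *Electron. J. Probab.* 19 (2014); arXiv:1307.0490.

[8] A. P. Kovalevskii, V. A. Topchii and S. G. Foss, On the stability of a queueing system with uncountably branching fluid limits. *Probl. Inf. Transm.* 41 (2005), 254–279.

[9] V. A. Malyshev, Networks and dynamical systems. *Adv. Appl. Probab.* 25 (1993), 140–175.

[10] V. A. Malyshev and F. M. Spieksma, Dynamics in binary neural networks with a finite number of patterns. Part 1: General picture of the asynchronous zero temperature dynamics. *Math. Phys. Electron. J.* 3 (1997).

[11] D. M. Mason and W. R. van Zwet, A refinement of the KMT inequality for the uniform empirical process. *Ann. Probab.* 15 (1987), 871–884.

[12] A. Pilipenko and F. N. Proske, On a selection problem for small noise perturbation in multidimensional case. arXiv:1510.00966.

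[13] C. Procesi and B. Tirozzi, Metastable states in the Hopfield model. *Int. J. Mod. Phys. B* 4 (1990), 143–150.

[14] D. Trevisan, Zero noise limits using local times. *Electron. Commun. Probab.* 18 (2013).
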